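\documentclass{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\de}{\Diamond}
\newcommand{\X}{\bigcirc}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Dir}{\mathbb{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\gap}{\mathit{gap}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Sharp Thresholds and a Limit Law for Polarised Parametric LTL on Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that a finite rational Markov chain satisfies a parametric LTL (pLTL) formula whose time bounds tend to infinity in fixed proportions.
Suppose that the formula is polarised, i.e., each variable occurs only positively or only negatively.
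We prove that in all directions outside a closed null set the probability converges exponentially fast, and that the limit is locally constant and takes finitely many rational values.
In exceptional directions the limit need not exist, and no algorithm computes it when it does.
We deduce that for rational $p$ each valuation set $V_{\prec p}(\varphi)$ of a polarised formula has a computable natural density.
For arbitrary pLTL formulas, emptiness of $V_{>0}(\varphi)$ is undecidable.
We show that $V_{>p}(\varphi)$ and $V_{\geq p}(\varphi)$ can still be synthesised up to any relative tolerance in the time bounds, if there is one parameter or the ratios of the parameters are bounded.
All results extend to monadic second-order logic with parametric distance predicates.
\end{abstract}

\section{Introduction}

The probability that a finite Markov chain (MC) satisfies an LTL formula can be computed exactly~\cite{Vardi,CY}.
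In parametric LTL~\cite{AELP} (pLTL), modalities carry variable time bounds: $\de_{\leq x}\,a$ sets a deadline for $a$, and $\Box_{\leq y}\,a$ a minimum duration.
The probability is then a function of the variables.
Chakraborty and Katoen~\cite{CK} asked for the set $V_{\prec p}(\varphi)$ of valuations at which this function meets a threshold $\prec p$.
They showed that emptiness of $V_{>0}(\varphi)$ is undecidable, and turned to fragments in which all variables are deadlines.
Their results for $0<p<1$ concern the formulas $\de_{\leq x}\,a$ and $\Box\de_{\leq x}\,a$.

This paper describes the valuation sets at large scale when deadlines and durations are nested freely.
We call a formula \emph{polarised} if no variable is used in both roles.
An instance is
$(\de_{\leq x}\neg b)\U\Box_{\leq y}\,a$,
which says that a long run of $a$ comes before any overly long run of $b$.
For large $x$ and $y$ this is a race between rare events, and its probability jumps from almost $0$ to almost $1$ at a critical ratio $x/y$.
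Polarised formulas can also simulate counter machines when $x=y$.
We prove that, nevertheless, they all behave like this race outside a null set of directions.

Fix an MC with rational transition probabilities, and consider the valuations $n\alpha$, where $\alpha$ is a positive vector and $n\to\infty$.
We obtain the following.
\begin{enumerate}
\item \emph{A limit law} (Theorems~\ref{th:sharp} and~\ref{th:law}).
For a polarised formula there are finitely many \emph{walls}, which are closed cones of measure zero.
Off the walls, the formula agrees with a parameter-free $\omega$-regular event up to an exponentially small probability.
This event comes from a finite list, is locally constant in $\alpha$, and is computable for rational $\alpha$.
\item \emph{The shape of valuation sets} (Theorem~\ref{th:boxes} and Corollary~\ref{cor:density}).
For polarised $\varphi$ and rational $p$, an algorithm determines $V_{\prec p}(\varphi)$ up to a set of arbitrarily small density.
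This includes $V_{=p}(\varphi)$, and the case where $p$ is one of the limit values.
\item \emph{Synthesis up to a tolerance} (Corollary~\ref{cor:synth}).
Let $\varphi$ be arbitrary and let $p$ and $\rho>1$ be rational.
Among the valuations with a given bound on the ratios of parameters, one can compute a semilinear set that contains $V_{\geq p}(\varphi)$ and whose members meet the threshold once the time bounds are relaxed by the factor $\rho$.
The same holds for $V_{>p}(\varphi)$.
The bound on ratios is vacuous for one parameter, where the exact problem is already undecidable.
\end{enumerate}
If all variables are deadlines, we also find the exponential rate at which the probability approaches its supremum (Corollary~\ref{cor:rate}).
The proofs work for monadic second-order logic (MSO) with parametric distance predicates.
We claim no complexity bounds.

The main new step is an independence theorem (Theorem~\ref{th:indep}).
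Suppose that time is measured in blocks, once of length $N$ and once of length about $tN$, for a suitable $t$ near $1$.
The two resulting versions of a formula are almost independent, given a finite amount of information about the start of the path.
But both are implied by the formula with slightly stricter bounds.
So a slight tightening of the bounds at least squares the conditional probability, and this forces a sharp threshold.

\paragraph{Related work.}
Alur \emph{et al.}~\cite{AELP} introduced the separation of variables by polarity.
They decided emptiness, universality and finiteness of valuation sets over Kripke structures, and Zimmermann~\cite{Zim} did so for games.
In the probabilistic setting, Tible \emph{et al.}~\cite{TOV} study almost-sure satisfaction of prompt formulas, and Ummels and Baier~\cite{UB} compute quantiles of reward-bounded until formulas.
Apart from~\cite{CK}, the nearest results are two limit theorems.
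Asarin \emph{et al.}~\cite{ABDDM} compute the limit entropy of formulas whose variables all have the same polarity.
Lynch~\cite{Lynch} proves convergence laws for first-order logic and MSO on random finite words, without distance predicates.
Our law resembles that of Shelah and Spencer~\cite{SS} for sparse random graphs, which also holds outside a null set of exponents.

Several of our tools are borrowed.
The Markov chain of logical types is from~\cite{Lynch}.
Counting blocks instead of steps refines the alternating-colour technique of Kupferman \emph{et al.}~\cite{KPV}.
The analysis of exponential time scales by spanning forests goes back to Freidlin and Wentzell~\cite{FW}.
Deciding a problem up to a tolerance follows the idea of $\delta$-decidability~\cite{GAC}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and shows what fails in exceptional directions.
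Section~\ref{sec:blocks} introduces the block semantics, and Section~\ref{sec:indep} proves the independence theorem.
The limit law is derived in Section~\ref{sec:law} and applied to valuation sets in Section~\ref{sec:val}.
Open questions are in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

A quantity depending on $n$ is \emph{exponentially small} if it is $O(e^{-cn})$ for some $c>0$.
It is \emph{negligible} if it is $O(n^{-l})$ for every $l$.
We write $\approx$ for equality up to a negligible term.

\paragraph{Markov chains.}
Throughout, $M=(S,\mathbf P,s_0,L)$ is a finite labelled MC with rational transition probabilities.
Its random path is $s_0s_1\ldots$, and $\Fil_i$ is the $\sigma$-algebra generated by $s_0,\ldots,s_i$.
The probability of an $\omega$-regular event is rational and computable~\cite{CY}.
We abbreviate bottom strongly connected component by BSCC, and use the following standard fact.
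If $C$ is a stochastic matrix on a finite set $Q$ and $|Q|!$ divides $q$, then all BSCCs of $C^q$ are aperiodic.
Hence $C^{qj}$ converges exponentially fast in $j$, and rows of the limit that belong to the same BSCC of $C^q$ are equal.

\paragraph{Parametric logics.}
The logic pLTL~\cite{CK} extends LTL by the modalities $\de_{\prec z}$, where $z$ is a variable and ${\prec}\in\{<,\leq,=,\geq,>\}$.
The formula $\de_{\prec z}\,\psi$ holds at position $i$ if $\psi$ holds at some $j\geq i$ with $j-i\prec z$.
We put $\Box_{\prec z}\,\psi=\neg\de_{\prec z}\neg\psi$.

We work with the larger logic \emph{pMSO}.
This is MSO over the positions of a path, with connectives $\neg,\wedge,\vee$, the order $<$, a unary predicate for each state, and the atoms $|i-j|\leq z$.
Writing out the semantics translates pLTL into pMSO.
Let the sentence $\varphi$ have $d\geq1$ variables.
For $v\in[0,\infty)^d$, let $\varphi[v]$ be the event that the path satisfies $\varphi$ when each $z$ has the value $v_z$.
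Real values are only a convenience, since $\varphi[v]=\varphi[\lfloor v\rfloor]$.
The \emph{valuation sets} are
\[
V_{\prec p}(\varphi)=\{\,v\in\Nat^d \mid \Pr(\varphi[v])\prec p\,\}.
\]

\paragraph{Polarity.}
An atom occurs positively if it is under an even number of negations, and negatively otherwise.
The sentence $\varphi$ is \emph{polarised}, with signs $\sigma\in\{1,-1\}^d$, if the atoms containing $z$ all occur positively when $\sigma_z=1$ and all occur negatively when $\sigma_z=-1$.
The fragment pLTL$_\de$ of~\cite{CK} has only positive variables.

Write $\alpha\sqsubseteq\beta$ if $\sigma_z\alpha_z\leq\sigma_z\beta_z$ for all $z$, and $\alpha\sqsubset\beta$ if \emph{all} these inequalities are strict.
A polarised sentence is monotone: $\alpha\sqsubseteq\beta$ implies $\varphi[\alpha]\subseteq\varphi[\beta]$.

\paragraph{Directions.}
A \emph{direction} is an element of $\Dir=(0,\infty)^d$.
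In the valuations $n\alpha$, the factor $n$ ranges over the positive reals.
A \emph{cone} is a subset of $\Dir$ closed under such scaling.
A subset of $\Dir$ is \emph{effectively open} if one can enumerate open boxes with rational corners whose union it is.

For $\rho>0$ let $\alpha^\rho$ have coordinates $\rho^{\sigma_z}\alpha_z$.
The set $\{\alpha^\rho\mid\rho>0\}$ is a \emph{tolerance curve}, and it is linearly ordered by $\sqsubset$.
In logarithmic coordinates these curves are parallel lines.
So a closed subset of $\Dir$ that meets each of them in finitely many points is nowhere dense and, by Fubini's theorem, null.

No limit law can hold in all directions.

\begin{proposition}\label{pr:neg}
Let $n$ range over $\Nat$.
\begin{enumerate}
\item[(a)] There are an MC and a polarised pLTL formula $\varphi$ with two variables such that $\Pr(\varphi[n,n])$ is $1$ for odd $n$ and $0$ for even $n$.
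\item[(b)] From a two-counter machine one can compute an MC and such a formula with the following property.
If the machine halts, then $\Pr(\varphi[n,n])=1$ for all large $n$.
Otherwise $\Pr(\varphi[n,n])=0$ for all $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
This adapts the encoding of~\cite{AELP,CK}. The details are in Appendix~\ref{app:neg}.\done
\end{proof}

\paragraph{Regimes.}
The \emph{type} of a finite path consists of its last state and of the parameter-free MSO sentences it satisfies, up to the quantifier rank of $\varphi$.
There are finitely many types, and the type of $us$ is computable from the type of $u$ and the state $s$~\cite{Thomas}.
So the types of the prefixes $s_0\ldots s_i$ form a finite MC.
Let $Q_0$ be its state space, $A_0$ its matrix, $x_0$ its initial state, and $q_0=|Q_0|!$.

For each BSCC $D$ of $A_0^{q_0}$ that is reachable from $x_0$ under $A_0^{q_0}$, consider the event that the type of $s_0\ldots s_m$ is in $D$ for some multiple $m$ of $q_0$.
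We call these events \emph{regimes}.
They are disjoint, $\omega$-regular and computable, and their probabilities are positive and sum to $1$.
The sentences $\varphi$ and $\neg\varphi$ have the same regimes.

\section{Block Semantics}\label{sec:blocks}

In this section and the next, we fix a pMSO sentence $\varphi$ and a vector $k\in\Nat^d$.
For $N\geq1$, let $G_N$ be the event that $\varphi$ holds when each atom $|i-j|\leq z$ is read as
\[
\bigl|\lfloor i/N\rfloor-\lfloor j/N\rfloor\bigr|\leq k_z .
\]
One finite automaton serves for all block lengths $N$.

\begin{lemma}\label{le:product}
One can compute a finite set $Q\supseteq Q_0$, rational stochastic matrices $A,B$ on $Q$ such that $A$ agrees with $A_0$ on $Q_0$, and a family $\Acc\subseteq2^Q$ with the following property.
For each $N$ there is an $(\Fil_i)$-adapted process $(X_i)$ in $Q$ such that:
\begin{enumerate}
\item given $\Fil_{i-1}$, the law of $X_i$ is $B(X_{i-1},\cdot)$ if $N$ divides $i$, and $A(X_{i-1},\cdot)$ otherwise;
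\item for $i<N$, $X_i$ is the type of $s_0\ldots s_i$;
\item $G_N$ holds iff the set of states that occur infinitely often in $(X_{jN})_{j\geq0}$ belongs to $\Acc$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider $\omega$-words over $S$ in which some positions are marked.
The \emph{index} of a position is the number of marks up to and including it.
Read $|i-j|\leq z$ as saying that the indices of $i$ and $j$ differ by at most $k_z$.
This relation is MSO-definable, so one can construct a deterministic parity automaton for the marked words that satisfy $\varphi$~\cite{Thomas}.
Marking the positive multiples of $N$ yields $G_N$.

Let $u,u'$ be unmarked finite words of the same type, and let $w$ be a marked $\omega$-word.
Then $uw$ satisfies $\varphi$ iff $u'w$ does.
Indeed, in the MSO Ehrenfeucht--Fra\"\i ss\'e game Duplicator can use her winning strategy on $u,u'$ and copy moves on $w$.
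All positions of $u$ and $u'$ have index $0$, so this strategy preserves indices, and hence the new atoms.

We may therefore modify the automaton as follows.
Before the first mark, it stores only the type of the prefix read.
At the first mark, it continues as the original automaton would after a fixed representative of that type.
From then on it also stores the highest priority seen in the current block and in the preceding one.
The product with $M$ gives $Q$.
Unmarked letters give $A$, and marked letters give $B$.\done
\end{proof}

The process $(X_{jN})_j$ is a homogeneous MC with matrix $P_N=A^{N-1}B$.

Consider a non-negative sequence $a_N$, where $N$ ranges over the positive multiples of some modulus.
It is \emph{tame} if it is eventually $0$, or
\[
a_N=c\,N^l\lambda^N\bigl(1+O(1/N)\bigr)
\]
with $l\in\mathbb Z$ and algebraic $c,\lambda>0$.
Its \emph{rate} is $\infty$ in the first case and $-\ln\lambda$ in the second.
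To \emph{compute} a tame sequence means to find these data, the constant in the error term, and an $N$ from which the description is valid.

Tame sequences are effectively closed under sums, products, and division by those that are not eventually $0$.
A bounded tame sequence converges.
If its limit is $0$, it is $O(1/N)$.
If it is negligible, it is exponentially small.

\begin{lemma}\label{le:tame}
Along the multiples of $|Q|!$, every entry of $P_N$ is tame and can be computed.
\end{lemma}
\begin{proof}
This is classical Perron--Frobenius theory, cf.~\cite{FS}. Appendix~\ref{app:tame} gives the argument.\done
\end{proof}

To pass from entries to probabilities without subtraction, we use the matrix-forest theorem~\cite[Th.~3$'$]{CA}.
Let $P$ be a stochastic matrix on $Q$.
A \emph{forest} is an acyclic graph on $Q$ in which each state has at most one outgoing edge.
Its \emph{roots} are the states with none, and its weight is the product of $P(x,y)$ over its edges $(x,y)$.
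Let $b_r$ be the total weight of the forests with $r$ roots.
Let $b_r(x,y)$ be the total weight of those among them in which $x$ leads to the root $y$, so that $\sum_y b_r(x,y)=b_r$.
For $\delta>0$ let $\tau$ be a random variable with $\Pr(\tau\geq j)=(1+\delta)^{-j}$ for $j\in\Nat$.
Then $\Ex[P^\tau]=(\mathbf I+\delta^{-1}(\mathbf I-P))^{-1}$, and the theorem states that
\begin{equation}\label{eq:forest}
\Ex[P^\tau](x,y)=\frac{\sum_r b_r(x,y)\,\delta^r}{\sum_r b_r\,\delta^r}.
\end{equation}
For $P=P_N$, all $b_r$ and $b_r(x,y)$ are tame by Lemma~\ref{le:tame}.

\begin{proposition}\label{pr:tame}
Let $K$ be an $\omega$-regular event.
Along the multiples of a computable modulus, $\Pr(K\cap G_N)$ and $\Pr(K\setminus G_N)$ are tame and can be computed.
\end{proposition}
\begin{proof}
By conjoining an MSO sentence for $K$ to $\varphi$ or to $\neg\varphi$, it suffices to treat $\Pr(G_N)$.
By Lemma~\ref{le:tame}, the graph of $P_N$ is eventually constant.
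Let $T$ be the union of its BSCCs that belong to $\Acc$.
Then $\Pr(G_N)$ is the probability of reaching the closed set $T$ from $x_0$.
This is the limit of $\sum_{y\in T}\Ex[P_N^\tau](x_0,y)$ as $\delta\to0$.
By~\eqref{eq:forest} it equals $\sum_{y\in T}b_r(x_0,y)/b_r$, for the least $r$ such that $b_r$ is not eventually $0$.\done
\end{proof}

\section{Asymptotic Independence}\label{sec:indep}

Let $q=|Q|!$, and let $N$ range over the multiples of $q$.

\begin{theorem}\label{th:indep}
There is a dense set of $t\in(1,\infty)$ such that, for $N'=q\lfloor tN/q\rfloor$ and every regime $K$,
\[
\Pr(G_N\cap G_{N'}\mid K)\approx\Pr(G_N\mid K)\cdot\Pr(G_{N'}\mid K).
\]
\end{theorem}

We first locate the times at which the path reveals information about $G_N$.
We then show that, apart from an initial stretch, these times are different for $N$ and $N'$.

Consider the martingale $Z_i=\Pr(G_N\mid\Fil_i)$, which converges in $L^2$ to the indicator of $G_N$.
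Put $\Delta_i=Z_i-Z_{i-1}$ and $\En(i)=\Ex[Z_i^2]$.
Then $\Ex[\Delta_i^2]=\En(i)-\En(i-1)$.
The \emph{energy} of a set of times is the sum of $\Ex[\Delta_i^2]$ over the integers $i\geq1$ in it.
It is at most $1$.

Let $h_N(x)$ be the probability that the chain $P_N$, started in $x$, satisfies the acceptance condition $\Acc$.
Put
\[
\Pi=\lim_{j}A^{qj},\qquad P_\infty=\Pi A^{q-1}B,\qquad f_N=P_\infty h_N .
\]
For $0\leq l<N$ we have $Z_{jN+l}=(A^{N-1-l}Bh_N)(X_{jN+l})$.
If $q$ divides $l$, this gives
\begin{equation}\label{eq:mid}
Z_{jN+l}=f_N(X_{jN+l})+O(e^{-c(N-l)}),
\end{equation}
where $c>0$ and the implied constant depend only on $A$.

\begin{lemma}\label{le:energy}
There is a finite set $\Lambda\subseteq(0,\infty)$ such that, for every $\eta>0$, the times outside
\[
W_N=\bigcup_{0\leq j\leq N^{1/4}}\bigl[jN-\sqrt N,\,jN+\sqrt N\bigr]\ \cup\ \bigcup_{w\in\Lambda}\bigl[e^{(w-\eta)N},\,e^{(w+\eta)N}\bigr]
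\]
have negligible energy.
\end{lemma}
\begin{proof}
Let $J=q\lfloor N^{1/4}/q\rfloor$.
We treat three ranges of time. Squares of vectors are taken entrywise.

(1) \emph{The first $J$ blocks.}
Let $l_0=q\lfloor\sqrt N/q\rfloor$ and $j<J$, and let $\mu_j$ be the law of $X_{jN}$.
For $l\in\{l_0,N-l_0\}$, the law of $X_{jN+l}$ is $\mu_jA^l\approx\mu_j\Pi$.
By~\eqref{eq:mid}, $\En(jN+l)\approx\mu_j\Pi f_N^2$ for both values of $l$, uniformly in $j$.
So the interval $(jN+l_0,\,jN+N-l_0]$ has negligible energy, and so has the union of these $J$ intervals.
This union contains all times up to $JN$ that are outside $W_N$.

(2) \emph{Up to a small exponential.}
Put
\[
u(j)=\En(jN)=(P_N^{\,j}h_N^2)(x_0).
\]
This is a non-decreasing function with values in $[0,1]$.
Choose $w_0>0$ such that $\|P_N-P_\infty\|=O(e^{-2w_0N})$ in the row-sum norm.
Let $J'$ be the least multiple of $q$ above $e^{w_0N}$.
Both matrices are stochastic, so $\|P_N^{\,j}-P_\infty^{\,j}\|\leq j\,\|P_N-P_\infty\|$.
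Moreover, $P_\infty^{qj}$ converges exponentially fast in $j$.
Hence
\[
P_N^{J'}\approx P_\infty^{J'}\approx P_\infty^{J}\approx P_N^{J},
\]
and $u(J')\approx u(J)$.
Thus $(JN,e^{w_0N}]$ has negligible energy.

(3) \emph{Exponential times.}
With $\tau$ as in~\eqref{eq:forest}, put $\hat u(\delta)=\Ex[u(\tau)]$.
Since $u$ is monotone,
\begin{equation}\label{eq:abel}
\hat u(\delta)-(1+\delta)^{-j}\ \leq\ u(j)\ \leq\ \hat u(\delta)+j\delta .
\end{equation}
By~\eqref{eq:forest},
\[
\hat u(\delta)=\frac{\sum_r a_r\delta^r}{\sum_r b_r\delta^r},
\qquad\text{where } a_r=\sum_y b_r(x_0,y)\,h_N(y)^2\in[0,b_r].
\]
Discard the indices $r$ for which $b_r$ is eventually $0$.
For the others, let $\chi_r$ be the rate of $b_r$.
For $\delta=e^{-wN}$ we have $b_r\delta^r=\exp(-(\chi_r+rw)N+O(\ln N))$, with an error independent of $w$.
Define $\Lambda$ as the set of $w>0$ at which two of the lines $w\mapsto\chi_r+rw$ meet.

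Let $E\subseteq(0,\infty)\setminus\Lambda$ be an interval that is closed in $\mathbb R$, possibly unbounded.
On $E$, one line, say that of $r$, lies below all the others by a fixed margin.
Since $0\leq a_{r'}\leq b_{r'}$ for all $r'$, it follows that
\begin{equation}\label{eq:flat}
\hat u(e^{-wN})\approx a_r/b_r\quad\text{uniformly in } w\in E .
\end{equation}

The times above $e^{w_0N}$ and outside $W_N$ are covered by finitely many intervals $(e^{w_1N},e^{w_2N}]$, where $0<w_1<w_2\leq\infty$ and $[w_1,w_2]$ avoids $\Lambda$.
Fix one of them, first with $w_2<\infty$.
Its energy is at most $u(j_2)-u(j_1)$, where $j_1=\lfloor e^{w_1N}/N\rfloor$ and $j_2=\lceil e^{w_2N}/N\rceil$.
Choose $E=[w_1',w_2']$ avoiding $\Lambda$, with $0<w_1'<w_1$ and $w_2'>w_2$.
Put $\delta_1=e^{-w_1'N}$ and $\delta_2=e^{-w_2'N}$.
By~\eqref{eq:abel},
\[
u(j_2)-u(j_1)\leq\hat u(\delta_2)-\hat u(\delta_1)+j_2\delta_2+(1+\delta_1)^{-j_1},
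\]
which is negligible by~\eqref{eq:flat}.
If $w_2=\infty$, take $E=[w_1',\infty)$ and replace $u(j_2)$ by $\lim_j u(j)=\lim_{\delta\to0}\hat u(\delta)$.\done
\end{proof}

\begin{proof}[of Theorem~\ref{th:indep}]
Let $t>1$ be a quadratic irrational that is not a quotient of two elements of $\Lambda$.
Such $t$ are dense.
Choose $\eta>0$ below all elements of $\Lambda$ and so small that $[w-\eta,w+\eta]$ and $[t(w'-\eta),t(w'+\eta)]$ are disjoint for all $w,w'\in\Lambda$.
As $|N'-tN|\leq q$, for large $N$ the exponential intervals of $W_N$ avoid $W_{N'}$, and those of $W_{N'}$ avoid $W_N$.

By Liouville's inequality there is $c'>0$ with $|j-tj'|\geq c'/j'$ for all integers $j$ and $j'\geq1$.
For large $N$ and $1\leq j'\leq N'^{1/4}$, this gives
\[
|jN-j'N'|\ \geq\ c'N/j'-qj'\ >\ 2\sqrt{N'} .
\]
So $W_N\cap W_{N'}$ contains no time above $\sqrt{N'}$.
In particular it contains none above $m=q\lfloor N/(2q)\rfloor$.

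Let $D$ be the BSCC that defines $K$, and let $H\in\Fil_m$ be the event that the type of $s_0\ldots s_m$ is in $D$.
Then $H\subseteq K$, and $\Pr(K\setminus H)$ is exponentially small.
Let $Z_i'$ and $\Delta_i'$ refer to $N'$.
By orthogonality of martingale increments,
\[
\Pr(H\cap G_N\cap G_{N'})=\Ex[1_HZ_mZ_m']+\sum_{i>m}\Ex[1_H\Delta_i\Delta_i'] .
\]
Every $i>m$ lies outside $W_N$ or outside $W_{N'}$.
Split the sum accordingly.
By the Cauchy--Schwarz inequality, each part is bounded in absolute value by the square root of an energy from Lemma~\ref{le:energy}.
So the sum is negligible.

The rows of $\Pi$ indexed by $D$ are equal, so $f_N$ has a constant value $c_N$ on $D$.
For both block lengths, $X_m$ is the type of $s_0\ldots s_m$.
By~\eqref{eq:mid}, we have $Z_m\approx c_N$ and $Z_m'\approx c_{N'}$ uniformly on $H$.
Therefore $\Pr(G_N\mid K)\approx c_N$, $\Pr(G_{N'}\mid K)\approx c_{N'}$ and $\Pr(G_N\cap G_{N'}\mid K)\approx c_Nc_{N'}$.\done
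\end{proof}

\section{The Limit Law}\label{sec:law}

Now let $\varphi$ be polarised.
A \emph{grid} is a pair $g=(k,\varepsilon)$, where $k\in\Nat^d$ has all entries at least $3$ and $\varepsilon>0$ is rational.
It determines the events $G_N$ and the directions $g^-=\varepsilon(k-2\sigma)$ and $g^+=\varepsilon(k+2\sigma)$.
The grid lies \emph{between} $\alpha$ and $\beta$ if $\alpha\sqsubset g^-$ and $g^+\sqsubset\beta$.
Taking $\varepsilon$ small shows that there is a grid between any two directions $\alpha\sqsubset\beta$.

Say that $N$ \emph{fits} $n$ if $|N/(\varepsilon n)-1|\leq1/(1+\max_z k_z)$.
In that case $\varepsilon n(k_z-2)\leq k_zN$ and $(k_z+1)N\leq\varepsilon n(k_z+2)$.
The block reading of $|i-j|\leq z$ is implied by $|i-j|\leq k_zN$ and implies $|i-j|\leq(k_z+1)N$.
By polarity,
\begin{equation}\label{eq:sandwich}
\varphi[ng^-]\ \subseteq\ G_N\ \subseteq\ \varphi[ng^+]\qquad\text{whenever $N$ fits $n$.}
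\end{equation}
Every $N$ fits $N/\varepsilon$.
For any modulus $q$, the number $q\lfloor\varepsilon n/q\rfloor$ fits $n$ when $n$ is large.
So~\eqref{eq:sandwich} transfers asymptotic bounds both ways.

For a regime $K$, write $F_K(v)=\Pr(\varphi[v]\mid K)$.
Let $\ell_K(g)$ be the limit of the tame sequence $\Pr(G_N\mid K)$.
It is computable by Proposition~\ref{pr:tame}, and
\begin{equation}\label{eq:limits}
\limsup_n F_K(ng^-)\ \leq\ \ell_K(g)\ \leq\ \liminf_n F_K(ng^+).
\end{equation}

\begin{lemma}\label{le:power}
Let $\alpha\sqsubset\beta$ and $l\geq1$.
Then $F_K(n\alpha)$ is at most $F_K(n\beta)^l$ plus a negligible term.
\end{lemma}
\begin{proof}
Take a grid between $\alpha$ and $\beta$.
Take $t$ from Theorem~\ref{th:indep} so close to $1$ that both $N=q\lfloor\varepsilon n/q\rfloor$ and $N'$ fit $n$ for large $n$.
By~\eqref{eq:sandwich},
\[
F_K(n\alpha)\leq\Pr(G_N\cap G_{N'}\mid K)\approx\Pr(G_N\mid K)\Pr(G_{N'}\mid K)\leq F_K(n\beta)^2 .
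\]
Applying this along a chain $\alpha=\gamma_0\sqsubset\dots\sqsubset\gamma_l=\beta$ gives the exponent $2^l\geq l$.\done
\end{proof}

\begin{theorem}[Sharp threshold]\label{th:sharp}
Let $\varphi$ be a polarised pMSO sentence, $K$ a regime, and $\alpha\sqsubset\beta$ directions.
Then $F_K(n\alpha)$ or $1-F_K(n\beta)$ is exponentially small.
\end{theorem}
\begin{proof}
Take a grid $g$ between $\alpha$ and $\beta$, and suppose that $\ell_K(g)\leq1/2$.
Choose $\alpha\sqsubset\gamma_1\sqsubset\gamma_2\sqsubset\gamma_3\sqsubset g^-$.
We improve the bound in four steps.
\begin{enumerate}
\item By~\eqref{eq:limits} and Lemma~\ref{le:power}, $\limsup_n F_K(n\gamma_3)\leq2^{-l}$ for all $l$.
So $F_K(n\gamma_3)\to0$.
\item For a grid between $\gamma_2$ and $\gamma_3$, the tame sequence $\Pr(G_N\mid K)$ thus tends to $0$, and so is $O(1/N)$.
Hence $F_K(n\gamma_2)=O(1/n)$.
\item By Lemma~\ref{le:power}, $F_K(n\gamma_1)$ is negligible.
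\item For a grid between $\alpha$ and $\gamma_1$, the tame sequence $\Pr(G_N\mid K)$ is thus negligible, and so exponentially small.
Hence $F_K(n\alpha)$ is exponentially small.
\end{enumerate}
If $\ell_K(g)>1/2$, apply the same argument to $\neg\varphi$, which reverses $\sqsubset$.\done
\end{proof}

For each regime $K$ define
\begin{align*}
C_K^0&=\{\,\alpha\in\Dir\mid\alpha\sqsubset g^-\text{ for some grid $g$ with }\ell_K(g)=0\,\},\\
C_K^1&=\{\,\alpha\in\Dir\mid g^+\sqsubset\alpha\text{ for some grid $g$ with }\ell_K(g)=1\,\}.
\end{align*}
These sets are effectively open.
They are cones, because $\ell_K(g)$ does not depend on $\varepsilon$.
The \emph{wall} of $K$ is the closed cone $\Dir\setminus(C_K^0\cup C_K^1)$.
Let $K_\alpha$ be the union of the regimes $K$ with $\alpha\in C_K^1$.

\begin{theorem}[Limit law]\label{th:law}
Let $\varphi$ be a polarised pMSO sentence.
\begin{enumerate}
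\item[(a)] Each wall meets each tolerance curve at most once.
So the union of the walls is closed, nowhere dense and null.
\item[(b)] If $\alpha$ is on no wall, then the probability of the symmetric difference $\varphi[n\beta]\mathbin{\triangle}K_\alpha$ is exponentially small, uniformly for $\beta$ in a neighbourhood of $\alpha$.
\end{enumerate}
In particular, off the walls $\lim_n\Pr(\varphi[n\alpha])=\Pr(K_\alpha)$.
There the limit is locally constant, takes finitely many rational values, and is computable for rational $\alpha$.
\end{theorem}
\begin{proof}
(a) Let $\alpha\sqsubset\alpha'$, and choose $\alpha\sqsubset\beta\sqsubset\beta'\sqsubset\alpha'$.
By Theorem~\ref{th:sharp}, $F_K(n\beta)\to0$ or $F_K(n\beta')\to1$.
In the first case, any grid between $\alpha$ and $\beta$ witnesses $\alpha\in C_K^0$.
In the second, any grid between $\beta'$ and $\alpha'$ witnesses $\alpha'\in C_K^1$.
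So $\alpha$ and $\alpha'$ are not both on the wall of $K$.

(b) Let $g$ witness $\alpha\in C_K^1$, and choose $g^+\sqsubset\gamma\sqsubset\alpha$.
By~\eqref{eq:limits}, $F_K(ng^+)\to1$.
By Theorem~\ref{th:sharp}, $1-F_K(n\gamma)$ is therefore exponentially small.
It bounds $1-F_K(n\beta)$ on the neighbourhood $\{\beta\mid\gamma\sqsubset\beta\}$ of $\alpha$.
Dually, if $\alpha\in C_K^0$, then $F_K(n\beta)$ is exponentially small uniformly near $\alpha$.
In particular the two cones are disjoint.
Summing over the regimes gives (b).

To compute $K_\alpha$, enumerate grids until $\alpha$ has been placed in $C_K^0$ or $C_K^1$ for each $K$.\done
\end{proof}

With one positive and one negative variable, every tolerance curve crosses every ray.
Each wall is then empty or a single ray, so the limit is a step function of the ratio $x/y$ with finitely many steps.

\begin{example}\label{ex:race}
Let $M$ emit the labels $\{a\}$, $\{b\}$ and $\emptyset$ independently, with probabilities $\frac12$, $\frac13$ and $\frac16$.
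Let $\varphi=(\de_{\leq x}\neg b)\U\Box_{\leq y}\,a$.
Let $T_a$ be the first position at which $y+1$ consecutive $a$'s begin, and $T_b$ the first at which $x+1$ consecutive $b$'s begin.
Almost surely, $\varphi$ holds iff $T_a<T_b$.
A union bound and independent trials on disjoint windows show that $(\log_2T_a)/y$ and $(\log_3T_b)/x$ tend to $1$ in probability.
So the limit is $1$ for $x/y>\log_32$ and $0$ for $x/y<\log_32$.
A wall can thus have transcendental slope.
\end{example}

\section{Valuation Sets}\label{sec:val}

Theorem~\ref{th:law} settles the comparison with $p$ wherever the limit differs from $p$.
But the limit can equal $p$ on an open cone.
There we need the sign of a difference of two exponentially small terms.
We show that these terms vary in opposite ways along a tolerance curve, and so cannot remain balanced unless both vanish.

\begin{theorem}\label{th:boxes}
Given $M$, a polarised pMSO sentence $\varphi$ and a rational $p$, one can enumerate triples $(O,\sim,n_0)$, where $O\subseteq\Dir$ is an open box with rational corners, ${\sim}\in\{<,=,>\}$ and $n_0\in\Nat$, such that:
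\begin{enumerate}
\item[(a)] $\Pr(\varphi[n\alpha])\sim p$ for all $\alpha\in O$ and $n\geq n_0$;
\item[(b)] the boxes cover all but at most two points of each tolerance curve.
\end{enumerate}
\end{theorem}
\begin{proof}
For a grid $g$ and a union $K$ of regimes, put
\[
a_N^+=\Pr(G_N\setminus K),\qquad a_N^-=\Pr(K\setminus G_N).
\]
Then $\Pr(G_N)-\Pr(K)=a_N^+-a_N^-$.
By Proposition~\ref{pr:tame}, these sequences and $\Pr(G_N)$ are tame, with one modulus for all $K$.

Call $g$ \emph{decided} if $\lim_N\Pr(G_N)\neq p$, or if for some $K$ with $\Pr(K)=p$ the rates of $a^+$ and $a^-$ are different or both infinite.
This property is decidable.
For a decided grid, one relation ${\sim}\in\{<,=,>\}$ holds between $\Pr(G_N)$ and $p$ from a computable $N$ on.
We call it the \emph{sign} of $g$.

\emph{Claim: there is a decided grid between any $\alpha\sqsubset\beta$.}
By Theorem~\ref{th:law}, we may move $\alpha$ and $\beta$ closer together so that, for one union $K$ of regimes, both $\varphi[n\alpha]\mathbin{\triangle}K$ and $\varphi[n\beta]\mathbin{\triangle}K$ have exponentially small probability.
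By~\eqref{eq:sandwich}, $a^+$ and $a^-$ then have positive rates for every grid between $\alpha$ and $\beta$.
If $\Pr(K)\neq p$, all these grids are decided.

Otherwise take two of them, $g$ and $\tilde g$, with $g^+\sqsubset\tilde g^-$, and suppose that neither is decided.
Then $a^+$ and $a^-$ have a common rate $\chi\in(0,\infty)$, and $\tilde a^+$ and $\tilde a^-$ have a common rate $\tilde\chi\in(0,\infty)$.
For any $\theta$ close to $1$, choose $N=\theta\varepsilon n+O(1)$ and $\tilde N=\tilde\varepsilon n+O(1)$ among the multiples of the respective moduli.
Both fit $n$ for large $n$, so $G_N\subseteq\tilde G_{\tilde N}$.
Hence $a_N^+\leq\tilde a^+_{\tilde N}$ and $a_N^-\geq\tilde a^-_{\tilde N}$.
The first inequality gives $\theta\varepsilon\chi\geq\tilde\varepsilon\tilde\chi$, and the second gives $\theta\varepsilon\chi\leq\tilde\varepsilon\tilde\chi$.
This cannot hold for two values of $\theta$, which proves the claim.

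Now enumerate the pairs of decided grids $g,\tilde g$ that have the same sign $\sim$ and satisfy $g^+\sqsubset\tilde g^-$.
For each pair, output the box $O=\{\alpha\mid g^+\sqsubset\alpha\sqsubset\tilde g^-\}$.
For $\alpha\in O$ we have $G_N\subseteq\varphi[n\alpha]\subseteq\tilde G_{\tilde N}$ whenever $N$ and $\tilde N$ fit $n$.
This gives (a), with a computable $n_0$.

For (b), take three points on a tolerance curve.
By the claim, there are four decided grids that alternate with them in the order $\sqsubset$.
By~\eqref{eq:sandwich}, their signs are non-decreasing in the order $<,=,>$.
So two consecutive grids have the same sign, and their box contains one of the three points.\done
\end{proof}

The \emph{density} of a set $V\subseteq\Nat^d$ is $\lim_n|V\cap\{1,\ldots,n\}^d|/n^d$, if this limit exists.

\begin{corollary}\label{cor:density}
For polarised $\varphi$, rational $p$ and ${\prec}\in\{<,\leq,=,\geq,>\}$, the set $V_{\prec p}(\varphi)$ has a density.
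It can be computed from $M$, $\varphi$ and $p$ to any precision.
\end{corollary}
\begin{proof}
For ${\sim}\in\{<,=,>\}$, let $\mu_\sim$ be the volume of the part of $(0,1]^d$ covered by boxes of sign $\sim$.
Boxes of different signs are disjoint, and the uncovered set is null.
So $\mu_<+\mu_=+\mu_>=1$.

Take finitely many boxes of sign $\sim$.
For large $n$, every $v\in\Nat^d$ with $v/n$ in one of them belongs to $V_{\sim p}(\varphi)$.
Hence this set has lower density at least $\mu_\sim$.
The three sets partition $\Nat^d$, so their densities exist and equal $\mu_\sim$.
To approximate them within $\eta$, enumerate boxes until a volume of $1-\eta$ is covered.
The cases $\leq$ and $\geq$ follow by addition.\done
\end{proof}

In Example~\ref{ex:race}, $V_{\geq1/2}(\varphi)$ has density $1-\frac12\log_32$.
The corollary fails without polarisation, as is seen by identifying $x$ and $y$ in Proposition~\ref{pr:neg}(b).

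\paragraph{Arbitrary formulas.}
Let $\varphi$ be any pMSO sentence, and let $\rho>1$.
Its \emph{relaxation} $\varphi^\rho$ uses the bound $\rho z$ in atoms that occur positively and $z/\rho$ in atoms that occur negatively.
For instance, a positive occurrence of $\de_{=x}\,a$ now asks for $a$ after $\lfloor x/\rho\rfloor$ to $\lfloor\rho x\rfloor$ steps.
Clearly $\varphi[v]\subseteq\varphi^\rho[v]$.
For $R\geq1$ let $\Gamma_R=\{v\in\Nat^d\mid\max_zv_z\leq R\min_zv_z\}$.
If $d=1$, then $\Gamma_R=\Nat$.

\begin{corollary}\label{cor:synth}
Given $M$, any pMSO sentence $\varphi$, rationals $p$, $\rho>1$ and $R\geq1$, and ${\succ}\in\{>,\geq\}$, one can compute a semilinear set $V'$ with
\[
V_{\succ p}(\varphi)\cap\Gamma_R\ \subseteq\ V'\ \subseteq\ V_{\succ p}(\varphi^\rho)\cap\Gamma_R .
\]
\end{corollary}
\begin{proof}
Split each variable into a positive and a negative copy.
This gives a polarised sentence $\psi$ with $2d$ variables.
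With $\hat v=(v,v)$, we have $\varphi[v]=\psi[\hat v]$ and $\varphi^\rho[v]=\psi[\hat v^\rho]$.

Apply Theorem~\ref{th:boxes} to $\psi$.
For a rational point $\gamma$ of an enumerated box, put
\[
O_\gamma=\{\,\alpha\in(0,\infty)^d\mid\hat\alpha\sqsubset\gamma\sqsubset\hat\alpha^\rho\,\}.
\]
These are open rational boxes, and by Theorem~\ref{th:boxes}(b) they cover the compact cube $[1/R,1]^d$.
Search for finitely many that cover it.
Let $n_0\geq1$ bound the corresponding thresholds.
Call a chosen point $\gamma$ \emph{good} if the sign of its box implies $\succ$.

Let $v\in\Gamma_R$ and $n=\max_zv_z$.
If $n<n_0$, put $v$ into $V'$ iff $\Pr(\varphi[v])\succ p$.
This is decidable, since $\varphi[v]$ is $\omega$-regular.
If $n\geq n_0$, put $v$ into $V'$ iff $v/n\in O_\gamma$ for some good $\gamma$.
The set $V'$ is Presburger-definable, hence effectively semilinear.

If $n\geq n_0$, then $v/n\in O_\gamma$ for at least one chosen $\gamma$.
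For each such $\gamma$ we have $\varphi[v]\subseteq\psi[n\gamma]\subseteq\varphi^\rho[v]$, and $\Pr(\psi[n\gamma])\succ p$ iff $\gamma$ is good.
Both inclusions follow.\done
\end{proof}

So for any one-parameter pLTL formula, an algorithm either proves that $V_{\succ p}(\varphi)$ is empty or returns an element of $V_{\succ p}(\varphi^\rho)$.
By Proposition~\ref{pr:neg}(b), no algorithm does this for $\rho=1$.

\paragraph{Formulas with only deadlines.}
For $\de_{\leq x}\,a$, the growth of $\min V_{\geq p}$ as $p$ approaches the supremum of the probability is considered in~\cite[Sect.~3]{CK}.
We determine its leading term for all one-parameter formulas of pLTL$_\de$.

\begin{corollary}\label{cor:rate}
Let all variables of the pMSO sentence $\varphi$ be positive, and suppose that $p_\infty=\sup_v\Pr(\varphi[v])$ is not attained.
Then for every direction $\alpha$ the limit
\[
I(\alpha)=\lim_{n}-\tfrac1n\ln\bigl(p_\infty-\Pr(\varphi[n\alpha])\bigr)
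\]
exists in $(0,\infty)$.
For rational $\alpha$ it can be computed to any precision.
If $d=1$, then $\min V_{\geq p}(\varphi)=(1/I(1)+o(1))\ln\frac1{p_\infty-p}$ as $p\uparrow p_\infty$.
\end{corollary}
\begin{proof}
Tolerance curves are now rays and walls are cones, so the walls are empty by Theorem~\ref{th:law}(a).
The events $\varphi[n\alpha]$ increase to $\bigcup_v\varphi[v]$.
By Theorem~\ref{th:law}(b), this union equals $K=K_\alpha$ up to a null set, and $p_\infty-\Pr(\varphi[n\alpha])=\Pr(K\setminus\varphi[n\alpha])$ is exponentially small.

Let $\rho>1$, and take a grid between $\alpha$ and $\rho\alpha$.
By~\eqref{eq:sandwich}, the tame sequence $\Pr(K\setminus G_N)$ is exponentially small and never $0$.
So its rate $\chi$ lies in $(0,\infty)$.
Let $\overline I$ and $\underline I$ be the upper and lower limits in the definition of $I$.
Again by~\eqref{eq:sandwich},
\[
\overline I(\alpha)\ \leq\ \varepsilon\chi\ \leq\ \underline I(\rho\alpha)\ =\ \rho\,\underline I(\alpha).
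\]
As $\rho>1$ is arbitrary, the limit exists in $(0,\infty)$, and $\varepsilon\chi$ approximates it within the factor $\rho$.
The last claim follows by inverting the monotone function $n\mapsto\Pr(\varphi[n])$.\done
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

For polarised formulas with large bounds of comparable size, the behaviour that makes pLTL undecidable is confined to a null set of directions.
Elsewhere the valuation sets can be determined effectively.

Three questions remain open.
First, we do not treat parameters of different orders of magnitude, such as $x=2^y$, and we do not know whether $\Gamma_R$ can be dropped from Corollary~\ref{cor:synth}.
Second, our algorithms approximate the walls but give no closed form for them, and the complexity for pLTL is unknown.
Third, one may ask for a limit law for Markov decision processes.
Such a law must allow infinitely many values.
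If a scheduler has to toss heads within $x$ steps and to pause for $y$ steps after each tail, its optimal probability tends to $1-2^{-\lceil x/y\rceil}$ for non-integral $x/y$.

\appendix

\section{Proof of Proposition~\ref{pr:neg}}\label{app:neg}

Let $M$ emit independent, uniformly distributed sets of propositions.
Almost surely, every finite word occurs in its trace.
For $u\in\{-1,0,1\}$ put
\[
\gap_u(a)=\X^{u+3}\de_{\leq x}\,a\ \wedge\ \bigwedge_{j=1}^{u+2}\X^j\Box_{\leq y}\neg a .
\]
For $x=y=n$, this says that the next $a$ after the current position is at distance exactly $n+3+u$.
We use $\gap_u$ only positively, so the formulas below are polarised.

(a) Take $\varphi=\de\xi$, where
\[
\xi=a\wedge\neg\#\wedge\gap_0(\#)\wedge\bigl((\neg\#\wedge(a\leftrightarrow\X\neg a))\U(\#\wedge a)\bigr).
\]
This asks that $a$ holds now, alternates for $n+3$ steps, and then holds again.
If $n$ is even, this is impossible.
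If $n$ is odd, some finite word guarantees $\xi$, and this word occurs almost surely.

(b) Take a deterministic machine that starts with both counters at $0$.
Each transition $e$ has a source, a target, a required outcome of the zero test for each counter, and updates $u_1(e),u_2(e)\in\{-1,0,1\}$.
It decrements a counter only if it requires that counter to be non-zero.
We use the propositions $\#,c_1,c_2$ and one proposition per transition.
Let $\psi$ be the conjunction of the following, for all $e$ and $i\in\{1,2\}$:
\begin{enumerate}
\item exactly one transition holds, and $e\to\X(\#\vee e)$;
\item if $e\wedge\X\#$ holds, then the transition at the next position starts in the target of $e$;
\item $\#\to\gap_0(\#)$;
\item $\#\wedge e\to c_i$ if $e$ requires counter $i$ to be zero, and $\#\wedge e\to\neg c_i$ otherwise;
\item $c_i\wedge e\to\gap_{u_i(e)}(c_i)\wedge\X\neg\#$.
\end{enumerate}
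Let $\mathit{init}$ be the disjunction of the transitions that leave the initial state, and $\mathit{halt}$ that of the transitions that enter the halting state.
Put $\varphi=\de\xi$, where
\[
\xi=\#\wedge c_1\wedge c_2\wedge\mathit{init}\wedge\bigl(\psi\U(\psi\wedge\#\wedge\mathit{halt})\bigr).
\]

Suppose that $\xi$ holds at some position with $x=y=n$.
Up to the witness of the until, the marks $\#$ cut the word into segments of length $n+3$, each labelled by one transition.
By induction, each complete segment contains exactly one $c_i$, and its offset is the current value of counter $i$.
Indeed, by rule~5 the offset is at most $n+1$, and by rule~4 it is positive if the counter is decremented.
So the next $c_i$ lies in the next segment, at the updated offset.
By rules~2 and~4, the transitions form a halting computation.
Thus $\varphi[n,n]$ is empty if the machine does not halt.

Conversely, suppose that the machine halts with all counter values at most $n+1$.
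The encoding of its computation, continued far enough to meet the pending $\gap$ constraints, is a finite word that guarantees $\xi$.
So $\Pr(\varphi[n,n])=1$.\done

\section{Proof of Lemma~\ref{le:tame}}\label{app:tame}

Let $q=|Q|!$ and $C=A^q$.
The period of each strongly connected component of $A$ divides $q$.
So each component $T$ of $C$ is a single state without a loop, or has a primitive matrix $C_T$.

Fix $x,y\in Q$, and consider the rational function $\Phi(\zeta)=\sum_jC^j(x,y)\zeta^j$.
Group the walks from $x$ to $y$ by the edges on which they change component.
This writes $\Phi$ as a finite sum of products.
Each factor is a monomial with a positive coefficient, or an entry of $(\mathbf I-\zeta C_T)^{-1}$ with $C_T$ primitive.

Let $\mu_T$ be the Perron root of $C_T$.
By the Perron--Frobenius theorem, each entry of $(\mathbf I-\zeta C_T)^{-1}$ is positive on $(0,1/\mu_T)$, tends to $+\infty$ at $1/\mu_T$, and has no other pole in $|\zeta|\leq1/\mu_T$.

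If no such factor occurs, then $\Phi$ is a polynomial and $C^j(x,y)$ is eventually $0$.
Otherwise, let $\mu$ be the largest Perron root that occurs.
All summands are positive on $(0,1/\mu)$, and one of them tends to $+\infty$ at $1/\mu$.
So $1/\mu$ is a pole of $\Phi$, and it is the only one in $|\zeta|\leq1/\mu$.
The partial fraction expansion of $\Phi$ gives
\[
C^j(x,y)=c\,j^l\mu^j\bigl(1+O(1/j)\bigr)
\]
with $c\neq0$, and $c>0$ because $C$ is non-negative.
The expansion is computable over the algebraic numbers, which yields $c$, $l$, $\mu$ and an explicit error bound.

Finally, $P_N=C^{N/q-1}A^{q-1}B$.
So each entry of $P_N$ is a fixed non-negative combination of entries of $C^{N/q-1}$, and is therefore tame.\done

\end{document}
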